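# Unsourced Multiple Access With Random User Activity: A Short Proof of the Random-Coding Bound Up to a Counting Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ngo, Lancho, Durisi, and Graell i Amat (2022) stated a random-coding bound on the misdetection (MD) and false-alarm (FA) probabilities of Gaussian unsourced multiple access with an unknown number of active users. Their decoder estimates this number and then searches over lists whose size lies in a window around the estimate. We give a short proof of the bound up to an explicit counting factor, assuming that the estimator has no ties and that list sizes do not exceed the codebook size. The factor equals one whenever the window contains the true number of users, and it does not affect the error-floor terms. Elsewhere it can be very large, so we do not obtain the bound at its full stated strength. The original proof omits the factor by a symmetry argument that, as we explain, does not justify the omission. We neither prove nor disprove the original statement in general. For a stochastic decoder, we remove the factor from the error-exponent terms when both Gallager parameters equal one and all terms share one Chernoff parameter.

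## I. Introduction

In unsourced multiple access, many devices share one codebook and the receiver recovers only the set of transmitted messages. Polyanskiy [2] introduced this model and bounded its error probability for a known number of active users. His proof combines Gallager's $\rho$-trick [3] with a threshold bound on an information density. Later work is surveyed in [4].

Ngo *et al.* [1, Th. 1] extended the bound to a random and unknown number of users. If their window of list sizes misses the true number, some MDs or FAs are unavoidable. They call these errors *initial*, assign them fixed indices, and treat their codewords as independent Gaussian noise. Liu *et al.* [5] adapted that proof to users with separate codebooks. For fading channels, Gao *et al.* [6, Th. 4] instead take a union over all sets of erroneous messages, including the initial ones.

The difference matters because the decoder selects the initial errors after seeing the codebook and the channel output.

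*Contributions:* We prove the bound of [1] with an additional counting factor $\kappa$ (Theorem 1), assuming a tie-free estimator and list sizes at most the codebook size. The proof compares the decoded list with one fixed reference list. It needs no preliminary special case and no change-of-measure lemma, and it treats MDs and FAs together. The Gaussian estimates are those of [2], as adapted in [1], written as one pointwise inequality and one application of Markov's inequality. Our count of error patterns agrees with [6].

**This falls short of [1, Th. 1] as stated**, which has $1$ in place of $\kappa$. The two agree on every term whose window contains the true number of users, and on the error-floor terms. For the other terms, we identify a gap in the proof in [1]. We then recover part of what is claimed for them: a stochastic decoder needs no factor if both Gallager parameters equal one and the Chernoff parameter is fixed in advance (Theorem 2).

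*Paper Outline:* Section II gives the model and Section III the bounds. Section IV discusses the symmetry argument, and Section V concludes. The appendices contain the proofs.

*Notation:* We write $[a:b]=\{a,\dots,b\}$, which is empty if $a>b$, together with $[b]=[1:b]$ and $x^+=\max\{x,0\}$. The proper complex Gaussian law on $\mathbb C^n$ with mean zero and covariance $v\mathbf I_n$ is $\mathcal{CN}(v)$. The upper incomplete Gamma function is $\Gamma(\cdot,\cdot)$.

## II. Random-Access Channel

A random number $\mathsf K_{\rm a}\sim P_{\mathsf K_{\rm a}}$ of users draw independent uniform messages from $[M]$. User $i$ sends $\mathbf x_i\in\mathbb C^n$ with $\|\mathbf x_i\|^2\le nP$. The receiver does not know $\mathsf K_{\rm a}$ and observes
$$\mathbf y=\sum_{i=1}^{\mathsf K_{\rm a}}\mathbf x_i+\mathbf z,$$
where $\mathbf z\sim\mathcal{CN}(1)$ is independent of everything else.

**Definition 1** (Random-access code [1, Def. 1]). An $(M,n,\epsilon_{\rm MD},\epsilon_{\rm FA})$ code consists of an encoder common to all users and a decoder that maps $\mathbf y$ to a list $\widehat{\mathcal W}\subset[M]$. Both may use shared randomness that is independent of the activity, the messages, and the noise. With $\mathcal W$ the set of transmitted messages and $0/0=0$, the code must satisfy
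$$\mathbb E\left[\frac{|\mathcal W\setminus\widehat{\mathcal W}|}{|\mathcal W|}\right]\le\epsilon_{\rm MD},\qquad \mathbb E\left[\frac{|\widehat{\mathcal W}\setminus\mathcal W|}{|\widehat{\mathcal W}|}\right]\le\epsilon_{\rm FA}.\tag{1}$$

## III. Random-Coding Bound

### A. Minimum-Distance Decoding

We use the scheme of [1]. Fix $0<P'<P$ and integers $r\ge0$ and $0\le K_\ell\le K_u\le M$. The shared randomness is a codebook of independent vectors $\mathbf c_1,\dots,\mathbf c_M\sim\mathcal{CN}(P')$. A user with message $w$ sends $\mathbf c_w$ if $\|\mathbf c_w\|^2\le nP$, and sends zero otherwise. Write $c(\mathcal A)=\sum_{i\in\mathcal A}\mathbf c_i$.

The decoder first finds the $K'\in[K_\ell:K_u]$ that maximizes a metric $m(\mathbf y,K')$. We call $m$ *tie-free* if its values at distinct integers differ for almost every $\mathbf y$. Both metrics considered in [1] are tie-free. A list is *admissible* if its size lies between
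$$\underline K=\max\{K_\ell,K'-r\}\quad\text{and}\quad\overline K=\min\{K_u,K'+r\}.$$
The decoder returns the admissible list $\mathcal A$ that minimizes $\|\mathbf y-c(\mathcal A)\|^2$.

If $K$ distinct messages are sent, every admissible list has at least
$$d=(K-\overline K)^+\ \text{MDs}\qquad\text{and}\qquad f=(\underline K-K)^+\ \text{FAs}.$$
A list has *type* $(t,t')$ if it has $d+t$ MDs and $f+t'$ FAs. Its size is then $s=K-d-t+f+t'$. The admissible types are those with $t\in\mathcal T$ and $t'\in\overline{\mathcal T}_t$, where
$$\mathcal T=[0:\min\{K,M-\underline K\}-d],\qquad \overline{\mathcal T}_t=\{t'\in[0:M-K-f]:\underline K\le s\le\overline K\}.$$
Let $\mathcal T_t=\{t'\in\overline{\mathcal T}_t:s\ge1\}$. These are the index sets of [1]. Finally, put
$$N_1=\binom{M-K-f}{t'},\qquad N_2=\binom{K-d}{t},\qquad P_2=1+(d+f)P'.$$
In the notation of [1], $N_1=e^{nt'R_1}$ and $N_2=e^{nR_2}$.

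**Theorem 1** (Random-coding bound with a counting factor). *Fix $0<P'<P$, $r\ge0$, $0\le K_\ell\le K_u\le M$, and a tie-free metric $m$. There is an $(M,n,\epsilon_{\rm MD},\epsilon_{\rm FA})$ code of power $P$ with*
$$\epsilon_{\rm MD}=\tilde p+\sum_{K=\max\{K_\ell,1\}}^{K_u}P_{\mathsf K_{\rm a}}(K)\sum_{K'=K_\ell}^{K_u}\sum_{t\in\mathcal T}\frac{d+t}{K}\min\{\kappa_tp_t,\kappa_tq_t,\xi\},\tag{2}$$
$$\epsilon_{\rm FA}=\tilde p+\sum_{K=K_\ell}^{K_u}P_{\mathsf K_{\rm a}}(K)\sum_{K'=K_\ell}^{K_u}\sum_{t\in\mathcal T}\sum_{t'\in\mathcal T_t}\frac{f+t'}{s}\min\{\kappa_{t,t'}p_{t,t'},\kappa_{t,t'}q_{t,t'},\xi\}.\tag{3}$$
*The counting factors are*
$$\kappa_{t,t'}=\frac1{N_1N_2}\binom K{d+t}\binom{M-K}{f+t'},\qquad \kappa_t=\max_{t'\in\overline{\mathcal T}_t}\kappa_{t,t'}.\tag{4}$$
*The other quantities are those of [1, Th. 1]:*
$$\tilde p=\mathbb P\big[\mathsf K_{\rm a}\notin[K_\ell:K_u]\big]+1-\mathbb E\left[\prod_{i=0}^{\mathsf K_{\rm a}-1}\Big(1-\frac iM\Big)\right]+\mathbb E[\mathsf K_{\rm a}]\frac{\Gamma(n,nP/P')}{\Gamma(n)},$$
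$$\xi=\min_{J\in[K_\ell:K_u]\setminus\{K'\}}\mathbb P[m(\mathbf y_0,K')>m(\mathbf y_0,J)],\qquad\mathbf y_0\sim\mathcal{CN}(1+KP'),$$
*with $\xi=1$ if $K_\ell=K_u$, and*
$$p_{t,t'}=\inf_{\rho,\rho_1,\lambda}N_1^{\rho\rho_1}N_2^{\rho_1}e^{-n\rho_1a}(1-\rho_1P_2b)^{-n},\qquad p_t=\sum_{t'\in\overline{\mathcal T}_t}p_{t,t'},\tag{5}$$
$$q_{t,t'}=\inf_\gamma\Big(\mathbb P[\mathsf I_t\le\gamma]+N_1N_2e^{-\gamma}\Big),\qquad q_t=\inf_\gamma\Big(\mathbb P[\mathsf I_t\le\gamma]+\sum_{t'\in\overline{\mathcal T}_t}N_1N_2e^{-\gamma}\Big).$$
*The infimum in (5) is over $\rho,\rho_1\in[0,1]$ and $\lambda\ge0$ with $\rho_1P_2b<1$, where*
$$\mu=\frac{\rho\lambda}{1+P't'\lambda},\qquad a=\rho\ln(1+P't'\lambda)+\ln(1+P't\mu),\qquad b=\rho\lambda-\frac\mu{1+P't\mu}.$$
*With $\mathcal D=[d]$, $\mathcal G=[K+1:K+f]$, and $\sigma^2=1+(d+t)P'$,*
$$\mathsf I_t=\min_{\mathcal S\subset[d+1:K],\,|\mathcal S|=t}\imath\big(c(\mathcal G\cup\mathcal S);\,\mathbf z+c(\mathcal D\cup\mathcal S)\big),\qquad \imath(\mathbf x;\mathbf v)=n\ln\sigma^2+\frac{\|\mathbf v\|^2}{\sigma^2}-\|\mathbf v-\mathbf x\|^2.$$

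*Proof:* See Appendix A. ∎

The theorem compares with [1, Th. 1] as follows.

i) If $\underline K\le K\le\overline K$, then $d=f=0$ and $\kappa_{t,t'}=\kappa_t=1$. In particular, Theorem 1 coincides with [1, Th. 1] when $r\ge K_u-K_\ell$. Taking $\mathsf K_{\rm a}=K_\ell=K_u$ gives the complex version of [2, Th. 1].

ii) The terms with $t=0$ in (2) and $t=t'=0$ in (3), which produce the error floors, are also unchanged. Indeed, $p_0,q_0,p_{0,0},q_{0,0}\ge1$, because Appendix A shows that they bound the probability of the sure event $E_{0,0}$. Both versions of the minimum therefore equal $\xi$.

iii) In the other terms, Theorem 1 can be much weaker. If $f\ge1$, then $\kappa_{t,t'}$ grows like $M^f$.

iv) Restricting to $\lambda\ge0$ loses nothing. A negative $\lambda$ for which the logarithms are defined gives $a\le0\le b$, and hence a value of at least one in (5). Some assumption on ties is needed in either version, since $m\equiv0$ gives $\xi=0$ when $K_\ell<K_u$.

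### B. Stochastic Decoding

Keep the encoder and the estimator, and fix $\lambda\ge0$. Let the decoder draw an admissible list $\mathcal A$ with probability proportional to $e^{-\lambda\|\mathbf y-c(\mathcal A)\|^2}$. This is a likelihood decoder in the sense of [7], [8].

**Theorem 2** (No counting factor for $\rho=\rho_1=1$ and a common $\lambda$). *Under the assumptions of Theorem 1, fix one $\lambda\ge0$ and put*
$$\hat p_{t,t'}=N_1N_2\big(1+(t+t')P'\lambda(1-\lambda P_2)\big)^{-n},$$
*read as $+\infty$ if the base is not positive. Theorem 1 remains true with the minimum in (2) replaced by $\min\{\sum_{t'\in\overline{\mathcal T}_t}\hat p_{t,t'},\xi\}$ and the minimum in (3) replaced by $\min\{\hat p_{t,t'},\xi\}$.*

*Proof:* See Appendix B. ∎

The quantity $\hat p_{t,t'}$ is exactly the expression in (5) at $\rho=\rho_1=1$. For these parameters, the counts $N_1,N_2$ and the noise level $P_2$ used in [1] are therefore achievable even when the window misses $K$.

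## IV. Discussion

### A. The Symmetry Argument

In [1, Apps. A-B and A-C], the initial errors are taken by symmetry to be the fixed sets $\mathcal D$ and $\mathcal G$. The union bound then runs only over the additional errors. What symmetry gives is the identity (6) below:
$$\mathbb P[\text{type }(t,t')]=\kappa_{t,t'}\,\mathbb P\big[\text{type }(t,t'),\ \mathcal D\cap\widehat{\mathcal W}=\emptyset,\ \mathcal G\subset\widehat{\mathcal W}\big].$$
The computation in [1] bounds the probability on the right, whereas the theorem needs the one on the left. Relabeling the messages after decoding does not close the gap, because the relabeled codewords are no longer independent Gaussians.

This dependence can be decisive. Take $K=1$, $\underline K=\overline K=2$, and $t=t'=1$, so that there is one initial FA. Let $M=\lceil e^{n/2}\rceil$, let $P'$ be a large constant, and let $\mathbf y=\mathbf c_1+\mathbf z$. For an initial FA $i$ and an additional FA $j$, the error event used in [1] is
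$$\|\mathbf y-\mathbf c_i-\mathbf c_j\|^2<\|\mathbf z-\mathbf c_i\|^2.\tag{$*$}$$

*For fixed $i$*, the probability that some $j$ satisfies $(*)$ is at most $p_{1,1}$, which tends to zero with $n$. To see this, take $\rho_1=1$ and $\lambda=1/P_2$. Then $a+\ln(1-P_2b)$ vanishes at $\rho=0$ and has derivative $\ln(1+P'/P_2)>1/2$ there.

*If $i$ may be selected*, $(*)$ holds for some pair with probability tending to one. Split the unsent codewords into two halves. Choose $\mathbf c_i$ in the first half at the smallest angle to $\mathbf y$, and $\mathbf c_j$ in the second half at the smallest angle to $\mathbf y-\mathbf c_i$. A spherical cap of cosine $\theta\in(0,1)$ in $\mathbb R^{2n}$ has relative area $(1-\theta^2)^{n+o(n)}$ [10]. Both cosines therefore converge in probability to $\theta=\sqrt{1-e^{-1/2}}$.

Gaussian lengths are independent of directions, so the selected codewords have typical lengths. Divide $(*)$ by $nP'$, and let $n\to\infty$ and then $P'\to\infty$. The right side tends to $1$, and the left side tends to
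$$3-2\theta-2\theta\sqrt{2-2\theta}<0.67.$$
This proves the claim for every sufficiently large fixed $P'$.

### B. What Remains Open

The example does not disprove [1, Th. 1]. Another list containing message 1 may beat $\{i,j\}$, and the theorem allows other codes. It shows that a proof must use more about the decoded list than $(*)$.

The small-radius numerical results in [1] involve terms with $\kappa>1$, so Theorem 1 does not certify them. We have not evaluated Theorem 2 numerically.

## V. Conclusion

For a tie-free estimator and $K_u\le M$, one reference list gives a short proof of the bound of [1] with the counting factor (4). The factor is one when the window contains the true number of users. Stochastic decoding removes it from the error-exponent terms for $\rho=\rho_1=1$ and a common $\lambda$. We leave open whether it can be removed in general.

## Appendix A: Proof of Theorem 1

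We use one Gaussian integral, obtained by completing the square. For $\mathbf x\sim\mathcal{CN}(v)$, a fixed $\mathbf w$, and $1+\theta v>0$,
$$\mathbb E\,e^{-\theta\|\mathbf w+\mathbf x\|^2}=(1+\theta v)^{-n}\exp\Big(-\frac{\theta\|\mathbf w\|^2}{1+\theta v}\Big).\tag{G}$$

### A. Reduction to One Reference List

By the union bound, with probability at least $1-\tilde p$ the number of users lies in $[K_\ell:K_u]$, their messages are distinct, and no chosen codeword is replaced by zero. Outside this event, bound each ratio in (1) by one. On it, substitute $\mathbf y=c(\mathcal W)+\mathbf z$ and then drop the requirement on the codeword norms, which can only increase the expectations.

The messages are independent of the i.i.d. codebook, and the closest list is almost surely unique. At the additive cost $\tilde p$, we may therefore analyze
$$\mathcal W=[K],\qquad\mathbf y=c([K])+\mathbf z,$$
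with weight $P_{\mathsf K_{\rm a}}(K)$ and an unconditioned Gaussian codebook.

Fix $K'$, and let $\widehat{\mathcal W}$ be the closest list that is admissible for this $K'$, whatever the estimator returns. The estimator returns $K'$ with probability at most $\xi$, since $\mathbf y\sim\mathcal{CN}(1+KP')$ and $m$ is tie-free. On type $(t,t')$, the ratios in (1) equal $(d+t)/K$ and $(f+t')/s$. An intersection is no more likely than either of its events, so it remains to bound the probabilities of the types of $\widehat{\mathcal W}$.

The reference list $\mathcal B=[d+1:K+f]$ is admissible. Its residual is
$$\mathbf u=\mathbf y-c(\mathcal B)=\mathbf z+c(\mathcal D)-c(\mathcal G)\sim\mathcal{CN}(P_2).$$
Let $\mathcal S$ range over the $N_2$ subsets of $[d+1:K]$ of size $t$. Let $\mathcal F$ range over the $N_1$ subsets of $[K+f+1:M]$ of size $t'$. For each such pair, $\mathbf u$, $c(\mathcal S)$, and $c(\mathcal F)$ are independent.

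Let $A_{t,t'}$ be the event that $\widehat{\mathcal W}$ is one of the $N_1N_2$ lists $(\mathcal B\setminus\mathcal S)\cup\mathcal F$. Permuting indices within $[K]$ and within $[K+1:M]$ shows that all $\binom K{d+t}\binom{M-K}{f+t'}$ lists of type $(t,t')$ are equally likely outputs. Hence
$$\mathbb P[\widehat{\mathcal W}\text{ has type }(t,t')]=\kappa_{t,t'}\,\mathbb P[A_{t,t'}].\tag{6}$$
The decoded list is at least as close to $\mathbf y$ as $\mathcal B$ is, so $A_{t,t'}$ is contained in
$$E_{t,t'}=\big\{\|\mathbf u+c(\mathcal S)-c(\mathcal F)\|\le\|\mathbf u\|\ \text{for some }\mathcal S,\mathcal F\big\}.$$
The events $A_{t,t'}$ are disjoint. Thus (2) and (3) follow from the cases $\mathcal J=\overline{\mathcal T}_t$ and $\mathcal J=\{t'\}$ of
$$\mathbb P\Big[\bigcup_{t'\in\mathcal J}E_{t,t'}\Big]\le\min\Big\{\sum_{t'\in\mathcal J}p_{t,t'},\ \ \mathbb P[\mathsf I_t\le\gamma]+\sum_{t'\in\mathcal J}N_1N_2e^{-\gamma}\Big\},\qquad\gamma\in\mathbb R.\tag{7}$$

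### B. The Two Bounds in (7)

Let $g=\exp\big(\lambda\|\mathbf u\|^2-\lambda\|\mathbf u+c(\mathcal S)-c(\mathcal F)\|^2\big)$. On $E_{t,t'}$, some pair has $g\ge1$. By this and Jensen's inequality,
$$\mathbb P[E_{t,t'}]\le\mathbb E\Big[\Big(\sum_{\mathcal S}\Big(\sum_{\mathcal F}g\Big)^{\rho}\Big)^{\rho_1}\Big]\le N_1^{\rho\rho_1}N_2^{\rho_1}\,\mathbb E_{\mathbf u}\Big[\Big(\mathbb E_{c(\mathcal S)}\big[(\mathbb E_{c(\mathcal F)}\,g)^\rho\big]\Big)^{\rho_1}\Big].$$
Three applications of (G), from the inside out, give
$$\begin{aligned}(\mathbb E_{c(\mathcal F)}\,g)^\rho&=(1+P't'\lambda)^{-n\rho}\,e^{\rho\lambda\|\mathbf u\|^2-\mu\|\mathbf u+c(\mathcal S)\|^2},\\ \mathbb E_{c(\mathcal S)}\big[(\mathbb E_{c(\mathcal F)}\,g)^\rho\big]&=e^{-na+b\|\mathbf u\|^2},\\ \mathbb E_{\mathbf u}\,e^{\rho_1b\|\mathbf u\|^2}&=(1-\rho_1P_2b)^{-n}.\end{aligned}$$
Hence $\mathbb P[E_{t,t'}]\le p_{t,t'}$. Summing over $t'$ proves the first bound.

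For the second, put $\mathbf v=\mathbf z+c(\mathcal D\cup\mathcal S)\sim\mathcal{CN}(\sigma^2)$. A pair that witnesses $E_{t,t'}$ satisfies
$$\imath(c(\mathcal G\cup\mathcal F);\mathbf v)\ge\imath(c(\mathcal G\cup\mathcal S);\mathbf v)\ge\mathsf I_t.$$
So either $\mathsf I_t\le\gamma$, or the left side exceeds $\gamma$ for some $t'$, $\mathcal S$, and $\mathcal F$. The vector $\mathbf v$ is independent of $c(\mathcal G\cup\mathcal F)$, and for every $\mathbf x$,
$$\mathbb E\,e^{\imath(\mathbf x;\mathbf v)}=\int_{\mathbb C^n}\pi^{-n}e^{-\|\mathbf w-\mathbf x\|^2}\,d\mathbf w=1.$$
By Markov's inequality, each triple $(t',\mathcal S,\mathcal F)$ contributes at most $e^{-\gamma}$. This proves (7). ∎

## Appendix B: Proof of Theorem 2

Include the decoder's randomness in the shared randomness. The reduction to fixed $K$ and $K'$ in Appendix A applies unchanged. It therefore suffices to show that type $(t,t')$ has probability at most $\hat p_{t,t'}$, which we may assume finite.

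The idea is to compare with many reference lists at once, leaving out the exchanged codewords as in the cavity method [9]. Put $X_{\mathcal A}=\|\mathbf y-c(\mathcal A)\|^2$ and $Z=\sum_{\mathcal A}e^{-\lambda X_{\mathcal A}}$, summed over admissible lists.

Fix any $\mathcal S\subset[K]$ of size $t$ and any $\mathcal F\subset[K+1:M]$ of size $t'$. Let $\mathcal R$ be the family of lists of type $(0,0)$ that contain $\mathcal S$ and avoid $\mathcal F$. These lists are admissible, and $\mathcal R$ is nonempty because $t\le K-d$ and $t'\le M-K-f$.

For $\mathcal B\in\mathcal R$, the residual $\mathbf y-c(\mathcal B)$ has law $\mathcal{CN}(P_2)$ and involves no codeword indexed by $\mathcal S\cup\mathcal F$. These residuals are therefore jointly independent of $c(\mathcal S)-c(\mathcal F)\sim\mathcal{CN}(v)$, where $v=(t+t')P'$. With $b=\lambda^2v/(1+\lambda v)\ge0$,
$$\begin{aligned}\mathbb E\Big[\frac1Z\sum_{\mathcal B\in\mathcal R}e^{-\lambda X_{(\mathcal B\setminus\mathcal S)\cup\mathcal F}}\Big]&\le(1+\lambda v)^{-n}\,\mathbb E\left[\frac{\sum_{\mathcal B\in\mathcal R}e^{-\lambda X_{\mathcal B}}e^{bX_{\mathcal B}}}{\sum_{\mathcal B\in\mathcal R}e^{-\lambda X_{\mathcal B}}}\right]\\&\le(1+\lambda v)^{-n}\,\frac1{|\mathcal R|}\sum_{\mathcal B\in\mathcal R}\mathbb E\,e^{bX_{\mathcal B}}\\&=\big(1+v\lambda(1-\lambda P_2)\big)^{-n}.\end{aligned}\tag{8}$$
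The first step keeps only the terms of $Z$ indexed by $\mathcal R$ and applies (G) to $c(\mathcal S)-c(\mathcal F)$. The second is Chebyshev's sum inequality: weights that decrease with $X_{\mathcal B}$ cannot raise the average of an increasing function of $X_{\mathcal B}$. The third is (G) again.

Now sum (8) over all $\binom Kt\binom{M-K}{t'}$ pairs $(\mathcal S,\mathcal F)$. Each list of type $(t,t')$ appears exactly $\binom{d+t}t\binom{f+t'}{t'}$ times, once for each choice of $\mathcal S$ among its MDs and $\mathcal F$ among its FAs. It remains to check that
$$\binom Kt\le\binom{d+t}tN_2,\qquad\binom{M-K}{t'}\le\binom{f+t'}{t'}N_1.$$
For the first, put $x=K-d-t\ge0$. The ratio of the right side to the left is
$$\prod_{i=1}^t\frac{(x+i)(d+i)}{i\,(x+d+i)}\ge1.$$
The second is the same inequality with $(M-K,f,t')$ in place of $(K,d,t)$. ∎
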